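\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Zp}{\mathbb Z_+}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wH}{\widetilde H}

\title{Fully Coupled Nonlinear Forward-Backward Stochastic Difference Equations: A One-Step Proof of Solvability and the Infinite-Horizon Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

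\begin{abstract}
This paper gives a short proof of a theorem of Chen and Zhang: a fully coupled forward--backward stochastic difference equation on infinite horizon is uniquely solvable in exponentially weighted spaces if its coefficients are Lipschitz and weighted square-summable at the origin, and the discount exceeds an explicit spectral threshold. The forward step is a shift and the backward step is its adjoint, so one simultaneous step of both equations is already a contraction. No backward equation has to be solved beforehand. Moreover, for $C^1$ coefficients, a convex control set and a $C^1$ running cost of quadratic growth with linearly growing gradient, one increment formula yields their maximum principle and, for a convex Hamiltonian, their verification theorem. No variational equation is used, and only the threshold of the state equation is required. Finally, a portfolio example shows that this threshold can be strictly smaller than the one they impose on the control problem.
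\end{abstract}

\section{Introduction}

Backward stochastic differential equations entered stochastic control as adjoint equations \cite{Bismut,Peng}, and their nonlinear theory goes back to Pardoux and Peng \cite{PardouxPeng}. When such an equation is fully coupled with a forward one, Lipschitz continuity no longer guarantees a solution. The classical remedies are contraction under a smallness condition \cite{Antonelli}, the four-step scheme \cite{MPY}, and continuation under monotonicity \cite{HuPeng,PengWu}. The last was carried to infinite horizon by Peng and Shi \cite{PengShi}.

In discrete time, a theory of backward stochastic difference equations (BS$\Delta$Es) was developed by Cohen and Elliott \cite{CohenElliott}. On infinite horizon, Allan and Cohen \cite{AllanCohen} treated the ergodic case, and Ji and Zhang \cite{JiZhang} worked in exponentially weighted spaces. For forward--backward stochastic difference equations (FBS$\Delta$Es), finite-horizon maximum principles were obtained by Ji and Liu \cite{JiLiu} and by Niu, Moon and Meng \cite{NMM}. Infinite-horizon solvability under monotonicity conditions is due to Ma, Li and Meng \cite{MLM}. Recent mean-field results, by Zheng, Meng and Tang \cite{ZMT} on finite horizon and by Wang \cite{Wang} on infinite horizon, also rest on monotonicity and continuation.

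Chen and Zhang \cite{CZ} dispensed with monotonicity for the system
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
&X_{t+1}=X_t+b(t,X_t,Y_t,Z_t)+\sigma(t,X_t,Y_t,Z_t)\Delta W_t,\\
&Y_t+Z_t\Delta W_t+\Delta N_t=e^{-\lambda}\bigl(Y_{t+1}+f(t+1,X_{t+1},Y_{t+1},Z_{t+1})\bigr),\\
&X_0=x_0\in\R^m,
\end{aligned}
\right.
\end{equation}
in which $W$ is a martingale with normalized increments and $N$ is a martingale strongly orthogonal to $W$. Their main theorem \cite[Theorem 3.6]{CZ} gives a unique solution when the coefficients are Lipschitz and weighted square-summable at the origin, and $e^\lambda$ exceeds the spectral radius $\Lambda$ of an explicit $2\times2$ matrix. Their proof, the only one we know, has three stages. An infinite-horizon BS$\Delta$E is solved by finite-horizon approximation. Its solution operator is then built into a map that contracts in a weighted product norm. A further iteration extends uniqueness to backward components that are only bounded in weighted mean square.

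The present paper proves the same theorem with one contraction estimate. Put $V=(Y,Z)$, $A=(x+b,\sigma)$ and $F=y+f$. Then \eqref{eq:fbsde} reads
\[
X=x_0\mathbf 1_{\{t=0\}}+TA(X,V),\qquad V=T^*F(X,V),
\]
where $T$ is a stochastic shift of norm $e^{-\lambda/2}$ and $T^*$ is its adjoint. If $e^\lambda>\Lambda$, the finite-dimensional map $(A,F)$ has Lipschitz constant less than $e^{\lambda/2}$ in a weighted Euclidean norm. Hence the right-hand side is a contraction as it stands, and the first stage disappears. It is still a contraction when the exponent of the space is raised slightly, which disposes of the third stage.

We then turn to the control results \cite[Theorems 4.16 and 4.17]{CZ}, keeping their smoothness, growth and convexity hypotheses. Our Lipschitz condition on $(A,F)$ is preserved under transposition, so the adjoint equation is solvable as soon as $e^\lambda>\Lambda$. The separate threshold $\Lambda_c\ge\Lambda$ of \cite{CZ} is therefore unnecessary. The adjointness of $T$ and $T^*$ gives an exact formula for the increment of the cost, from which both theorems follow. It replaces the variational equation, its remainder estimate, the controlled-convergence lemma and the transversality relations.

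The tools are not new. The matrix, the two pointwise inequalities in Lemma~\ref{lem:weight} and the use of a weighted product norm come from \cite{CZ}; contraction governed by a nonnegative matrix goes back to Perov \cite{Perov}. Solving one component forward and the other backward in a sequence space is the Lyapunov--Perron idea. The closest version we know is the deterministic one of Kitzing, Picard, Siegmund, Trostorff and Waurick \cite[Lemma 2.4 and Theorem 2.7]{KPSTW}, who use both the norm of the shift and the embeddings between weighted spaces. Sequence spaces are used for Pontryagin principles by, among others, Blot and Ngo \cite{BlotNgo}. Increment formulas go back to Rozonoer \cite{Rozonoer}, and sufficiency by convexity to Mangasarian \cite{Mangasarian}. Our contribution is the formulation of \eqref{eq:fbsde} through the pair $T,T^*$ and the resulting shorter proofs. These use only Banach's fixed point theorem and basic facts about Hilbert spaces and integration.

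Section~\ref{sec:shift} introduces the two shifts. Section~\ref{sec:fbsde} proves solvability and stability. Section~\ref{sec:smp} treats the control problem, and Section~\ref{sec:example} compares the two thresholds in a portfolio model.

\section{Shift Operators on Infinite Horizon}\label{sec:shift}

This section expresses one forward step and one backward step as mutually adjoint operators. Fix $\lambda>0$ and a complete filtered probability space $(\Omega,\F,\{\F_t\}_{t\in\Zp},\mathbb P)$. Let $W$ be an $\R^d$-valued square-integrable martingale whose increments $\Delta W_t=W_{t+1}-W_t$ satisfy $\E[\Delta W_t\Delta W_t^\top\mid\F_t]=I_d$. Independence is not assumed. Thus
\begin{equation}\label{eq:xi}
\xi_t:=\binom{1}{\Delta W_t}\in\R^{1+d}
\qquad\text{satisfies}\qquad
\E[\xi_t\xi_t^\top\mid\F_t]=I_{1+d}.
\end{equation}
Matrices carry the Frobenius norm and inner product. We identify $(y,z)\in\R^\ell\times\R^{\ell\times d}$ with a matrix $v\in\R^{\ell\times(1+d)}$, so that $v\xi_t=y+z\Delta W_t$ and $|v|^2=|y|^2+|z|^2$.

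\begin{definition}[Weighted spaces]
For $\mu>0$ put $\|X\|_\mu^2:=\sum_{t\ge0}e^{-\mu t}\E|X_t|^2$. The adapted processes with $\|X\|_\mu<\infty$ form a Hilbert space $L^{2,\mu}$, with inner product $\ip{\cdot}{\cdot}_\mu$. The adapted processes with $\sup_te^{-\lambda t}\E|X_t|^2<\infty$ form $S^{2,\lambda}$. Finally, $\mathcal M^{2,\lambda}_{\perp,0}$ consists of the $N\in S^{2,\lambda}$ such that $N_0=0$, $\|\Delta N\|_\lambda<\infty$ and $\E[\Delta N_t\xi_t^\top\mid\F_t]=0$ for all $t$. The last condition says that $N$ is a martingale strongly orthogonal to $W$. Dimensions are omitted from the notation.
\end{definition}

Summing a geometric series gives
\begin{equation}\label{eq:embed}
L^{2,\lambda}\subset S^{2,\lambda}\subset L^{2,\mu}\qquad\text{for }\mu>\lambda.
\end{equation}
For an $\R^{\ell\times(1+d)}$-valued process $a$ and an $\R^\ell$-valued process $\eta$, define
\[
(Ta)_0:=0,\qquad (Ta)_{t+1}:=a_t\xi_t,\qquad
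(T^*\eta)_t:=e^{-\lambda}\E[\eta_{t+1}\xi_t^\top\mid\F_t].
\]

\begin{lemma}[Forward and backward shifts]\label{lem:shift}
Let $\mu\ge\lambda$.

\emph{(i)} For $a,\eta\in L^{2,\mu}$,
\[
\|Ta\|_\mu^2\le e^{\mu-2\lambda}\|a\|_\mu^2,\qquad
\|T^*\eta\|_\mu^2\le e^{\mu-2\lambda}\|\eta\|_\mu^2 .
\]
For $a,\eta\in L^{2,\lambda}$, $\ip{Ta}{\eta}_\lambda=\ip{a}{T^*\eta}_\lambda$.

\emph{(ii)} If $V,\eta\in L^{2,\mu}$ and $N\in\mathcal M^{2,\lambda}_{\perp,0}$ satisfy
\begin{equation}\label{eq:backstep}
V_t\xi_t+\Delta N_t=e^{-\lambda}\eta_{t+1},\qquad t\ge0,
\end{equation}
then $V=T^*\eta$. Conversely, if $\eta\in L^{2,\lambda}$ and $V=T^*\eta$, then \eqref{eq:backstep} and $N_0=0$ define an element $N$ of $\mathcal M^{2,\lambda}_{\perp,0}$, and $\|\Delta N\|_\lambda\le\|\eta\|_\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:xi}, $\E|\alpha\xi_t|^2=\E|\alpha|^2$ for bounded $\F_t$-measurable $\alpha$, and by monotone convergence for all $\alpha\in L^2(\F_t)$. So $\iota_t\alpha:=\alpha\xi_t$ is an isometry from $L^2(\F_t)$ into $L^2(\F_{t+1})$. Testing against bounded $\alpha$ shows that its adjoint is $\iota_t^*\zeta=\E[\zeta\xi_t^\top\mid\F_t]$. As for any isometry, $\|\iota_t^*\|\le1$, $\iota_t^*\iota_t=I$, and $I-\iota_t\iota_t^*$ is the orthogonal projection onto $\ker\iota_t^*$.

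(i) We have $(Ta)_{t+1}=\iota_ta_t$ and $(T^*\eta)_t=e^{-\lambda}\iota_t^*\eta_{t+1}$. Summation over $t$ gives the adjoint relation, the bound on $T^*$, and $\|Ta\|_\mu^2=e^{-\mu}\|a\|_\mu^2$. It remains to note that $e^{-\mu}\le e^{\mu-2\lambda}$.

(ii) Since $\iota_t^*\Delta N_t=0$, applying $\iota_t^*$ to \eqref{eq:backstep} gives $V=T^*\eta$. Conversely, if $V=T^*\eta$, then $\Delta N_t=e^{-\lambda}(I-\iota_t\iota_t^*)\eta_{t+1}$. Hence $\iota_t^*\Delta N_t=0$ and $\|\Delta N\|_\lambda\le\|\eta\|_\lambda$. Finally,
$e^{-\lambda t}\E|N_t|^2=e^{-\lambda t}\sum_{s<t}\E|\Delta N_s|^2\le\|\Delta N\|_\lambda^2$.
\end{proof}

\section{Solvability of Infinite-Horizon Fully Coupled FBS\texorpdfstring{$\Delta$}{Delta}E}\label{sec:fbsde}

We now consider \eqref{eq:fbsde} with jointly measurable and adapted coefficients
\[
(b,\sigma,f):\Omega\times\Zp\times\R^m\times\R^n\times\R^{n\times d}\to\R^m\times\R^{m\times d}\times\R^n .
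\]
The assumptions and the solution class are those of \cite[Section 3]{CZ}. Pointwise conditions on coefficients are required for every $t$, almost surely, for all values of the remaining arguments.

\begin{assumption}[Lipschitz condition]\label{ass:lip}
For each $\varphi\in\{b,\sigma,f\}$ there are constants $L_\varphi^x,L_\varphi^y,L_\varphi^z\ge0$ with
\[
|\varphi(t,x,y,z)-\varphi(t,x',y',z')|\le L_\varphi^x|x-x'|+L_\varphi^y|y-y'|+L_\varphi^z|z-z'|.
\]
\end{assumption}

\begin{assumption}[Discount condition]\label{ass:disc}
With
\begin{gather*}
B:=\sqrt{(L_b^y)^2+(L_b^z)^2},\qquad
\Sigma:=\sqrt{(L_\sigma^y)^2+(L_\sigma^z)^2},\qquad
G:=\sqrt{(1+L_f^y)^2+(L_f^z)^2},\\
\mathcal P_0:=(1+L_b^x)^2+(L_\sigma^x)^2,\qquad
\mathcal K:=(1+L_b^x)B+L_\sigma^x\Sigma,\\
\mathcal P:=\mathcal P_0+\mathcal K,\qquad
\mathcal Q:=B^2+\Sigma^2+\mathcal K,\qquad
\mathcal R:=(L_f^x)^2+L_f^xG,\qquad
\mathcal S:=G^2+L_f^xG,
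\end{gather*}
we have
\begin{equation}\label{eq:disc}
e^\lambda>\Lambda:=\frac{\mathcal P+\mathcal S+\sqrt{(\mathcal P-\mathcal S)^2+4\mathcal Q\mathcal R}}2 .
\end{equation}
\end{assumption}

\begin{assumption}[Integrability at the origin]\label{ass:origin}
$\varphi(\cdot,0,0,0)\in L^{2,\lambda}$ for $\varphi=b,\sigma,f$.
\end{assumption}

\begin{definition}[Weighted solution class]
A solution of \eqref{eq:fbsde} is a quadruple
\[
(X,Y,Z,N)\in L^{2,\lambda}\times S^{2,\lambda}\times S^{2,\lambda}\times\mathcal M^{2,\lambda}_{\perp,0}
\]
that satisfies \eqref{eq:fbsde} almost surely for every $t\ge0$.
\end{definition}

Write $v=(y,z)$ and $\theta=(x,v)$, and similarly $V=(Y,Z)$ and $\Theta=(X,V)$. The \emph{one-step map} of \eqref{eq:fbsde} is $\Phi:=(A,F)$, where
\[
A(t,\theta):=\bigl(x+b(t,\theta),\,\sigma(t,\theta)\bigr)\in\R^{m\times(1+d)},\qquad
F(t,\theta):=y+f(t,\theta)\in\R^n .
\]
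For $w>0$, pairs such as $(x,v)$ and $(A,F)$ are measured by $|(\alpha,\beta)|_w^2:=w|\alpha|^2+|\beta|^2$, and pairs of processes by $\|(\alpha,\beta)\|_{w,\mu}^2:=w\|\alpha\|_\mu^2+\|\beta\|_\mu^2$.

\begin{lemma}[Choice of the weight]\label{lem:weight}
Under Assumptions~\ref{ass:lip} and \ref{ass:disc}, there are $w>0$ and $\kappa\in(0,1)$, depending only on $\lambda$ and the Lipschitz constants, such that
\begin{equation}\label{eq:C}
|\Phi(t,\theta)-\Phi(t,\theta')|_w^2\le\kappa e^\lambda|\theta-\theta'|_w^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=|x-x'|$ and $\beta=|v-v'|$. By the Cauchy--Schwarz inequality and $2\alpha\beta\le\alpha^2+\beta^2$, the increments of $A$ and $F$ satisfy
\begin{align*}
|\delta A|^2&\le\bigl((1+L_b^x)\alpha+B\beta\bigr)^2+(L_\sigma^x\alpha+\Sigma\beta)^2\le\mathcal P\alpha^2+\mathcal Q\beta^2,\\
|\delta F|^2&\le(L_f^x\alpha+G\beta)^2\le\mathcal R\alpha^2+\mathcal S\beta^2 .
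\end{align*}
Pick $c=\kappa e^\lambda\in(\Lambda,e^\lambda)$. The number $\Lambda$ is the larger root of $(s-\mathcal P)(s-\mathcal S)=\mathcal Q\mathcal R$, and $\Lambda\ge\mathcal P$. Hence $c>\mathcal P$ and $\mathcal Q\mathcal R/(c-\mathcal P)<c-\mathcal S$. Any $w$ slightly larger than $\mathcal R/(c-\mathcal P)$ is then positive and satisfies $w\mathcal P+\mathcal R\le cw$ and $w\mathcal Q+\mathcal S\le c$. Therefore $w|\delta A|^2+|\delta F|^2\le c(w\alpha^2+\beta^2)$.
\end{proof}

\begin{theorem}[Solvability of the infinite-horizon FBS$\Delta$E]\label{thm:main}
Under Assumptions~\ref{ass:lip}--\ref{ass:origin}, equation \eqref{eq:fbsde} has exactly one solution $(X,Y,Z,N)$, and
\[
\|Y\|_\lambda+\|Z\|_\lambda+\|\Delta N\|_\lambda<\infty .
\]
The same is true if Assumptions~\ref{ass:lip} and \ref{ass:disc} are replaced by \eqref{eq:C} for some $w>0$ and $\kappa\in(0,1)$.
\end{theorem}

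\begin{proof}
By Lemma~\ref{lem:weight} it suffices to prove the last assertion.

\emph{Step 1: Contraction.}
Let $\mu\ge\lambda$ satisfy $\kappa e^{\mu-\lambda}<1$. If $\Theta\in L^{2,\mu}$, then $\Phi(\Theta):=\{\Phi(t,\Theta_t)\}_{t\ge0}$ lies in $L^{2,\mu}$, by \eqref{eq:C} and Assumption~\ref{ass:origin}. By Lemma~\ref{lem:shift}(i), the map
\[
\Gamma(\Theta):=\bigl(x_0\mathbf 1_{\{t=0\}}+TA(\Theta),\ T^*F(\Theta)\bigr)
\]
sends $L^{2,\mu}$ into itself, and
\begin{equation}\label{eq:contraction}
\|\Gamma(\Theta)-\Gamma(\Theta')\|_{w,\mu}^2
\le e^{\mu-2\lambda}\|\Phi(\Theta)-\Phi(\Theta')\|_{w,\mu}^2
\le\kappa e^{\mu-\lambda}\|\Theta-\Theta'\|_{w,\mu}^2 .
\end{equation}
So $\Gamma$ has exactly one fixed point in $L^{2,\mu}$.

\emph{Step 2: Existence.}
Take $\mu=\lambda$, and let $\Theta=(X,V)\in L^{2,\lambda}$ be the fixed point. The first component of $\Theta=\Gamma(\Theta)$ is the forward equation with its initial condition. Lemma~\ref{lem:shift}(ii) with $\eta=F(\Theta)$ turns the second component into the backward equation, with $N\in\mathcal M^{2,\lambda}_{\perp,0}$. By \eqref{eq:embed} this is a solution, and it has the stated summability.

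\emph{Step 3: Uniqueness.}
Take $\mu>\lambda$ with $\kappa e^{\mu-\lambda}<1$. For any solution, $\Theta\in L^{2,\mu}$ by \eqref{eq:embed}, and $\Theta=\Gamma(\Theta)$ by the forward equation and Lemma~\ref{lem:shift}(ii). Thus $\Theta$ is unique by Step 1. The backward equation and $N_0=0$ then determine $N$.
\end{proof}

\begin{corollary}[Stability estimate]\label{cor:stab}
Let two systems with data $(x_0,\Phi)$ and $(x_0',\Phi')$ satisfy \eqref{eq:C} and Assumption~\ref{ass:origin}. Their solutions satisfy
\[
\|\Theta-\Theta'\|_\lambda+\|\Delta N-\Delta N'\|_\lambda
\le C\bigl(|x_0-x_0'|+\|\Phi(\Theta')-\Phi'(\Theta')\|_\lambda\bigr),
\]
where $C$ depends only on $w$, $\kappa$ and $\lambda$.
\end{corollary}

\begin{proof}
Write $\Theta-\Theta'=[\Gamma(\Theta)-\Gamma(\Theta')]+[\Gamma(\Theta')-\Gamma'(\Theta')]$. By \eqref{eq:contraction} and Lemma~\ref{lem:shift}(i),
\[
(1-\sqrt\kappa)\|\Theta-\Theta'\|_{w,\lambda}\le\sqrt w\,|x_0-x_0'|+\|\Phi(\Theta')-\Phi'(\Theta')\|_{w,\lambda}.
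\]
For $\Delta N-\Delta N'$, apply Lemma~\ref{lem:shift}(ii) to $\eta=F(\Theta)-F'(\Theta')$ and use \eqref{eq:C}.
\end{proof}

\begin{remark}
The BS$\Delta$E theorem \cite[Theorem 2.7]{CZ} is now a special case. Take $b=\sigma=0$, $x_0=0$ and $f$ independent of $x$; then $\Lambda=(1+L_f^y)^2+(L_f^z)^2$. The nonhomogeneous estimate \cite[Corollary 3.7]{CZ} is Corollary~\ref{cor:stab} with $\Phi'(\cdot,0)=0$ and $x_0'=0$, so that $\Theta'=0$.
\end{remark}

\section{Stochastic Maximum Principle on Infinite Horizon}\label{sec:smp}

Let $U\subset\R^r$ be nonempty and convex, and let $\Uad$ be the set of $U$-valued processes in $L^{2,\lambda}$. The coefficients now depend also on $u\in U$, and the state equation is
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&X_{t+1}=X_t+b(t,\Theta_t,u_t)+\sigma(t,\Theta_t,u_t)\Delta W_t,\qquad X_0=x_0,\\
&Y_t+Z_t\Delta W_t+\Delta N_t=e^{-\lambda}\bigl(Y_{t+1}+f(t+1,\Theta_{t+1},u_{t+1})\bigr).
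\end{aligned}
\right.
\end{equation}
Let $\nu$ be the finite measure on $\Omega\times\Zp$ given by $\int\phi\,d\nu=\sum_{t\ge0}e^{-\lambda t}\E\phi_t$. We minimize over $\Uad$ the cost
\[
J(u):=\int l(t,\Theta_t,u_t)\,d\nu .
\]
The functions $b,\sigma,f,l$ are jointly measurable and adapted, and $C$ denotes a constant that may change from line to line.

\begin{assumption}[Lipschitz and differentiability conditions]\label{ass:c1}
The coefficients $b,\sigma,f$ are continuously differentiable in $(x,y,z,u)$ and uniformly Lipschitz in $u$. They satisfy Assumption~\ref{ass:lip} with constants independent of $u$.
\end{assumption}

\begin{assumption}[Discount condition]\label{ass:c2}
These constants satisfy \eqref{eq:disc}.
\end{assumption}

\begin{assumption}[Integrability at the origin]\label{ass:c3}
For some $u^0\in U$, $\varphi(\cdot,0,u^0)\in L^{2,\lambda}$ for $\varphi=b,\sigma,f$.
\end{assumption}

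\begin{assumption}[Cost functional conditions]\label{ass:c4}
The real function $l$ is continuously differentiable in $s=(x,y,z,u)$, and for some nonnegative $\varrho\in L^{2,\lambda}$,
\[
|l(t,s)|\le\varrho_t+C(1+|s|^2),\qquad|\nabla l(t,s)|\le\varrho_t+C(1+|s|).
\]
\end{assumption}

\begin{remark}\label{rem:compare}
Only Assumption~\ref{ass:c2} differs from \cite{CZ}. There it is required that $e^\lambda>\Lambda_c$, where $\Lambda_c$ is computed as in Assumption~\ref{ass:disc} after replacing $B,\Sigma,G,\mathcal P_0,\mathcal K$ by
\begin{gather*}
B_c=\sqrt{B^2+(L_\sigma^y)^2},\qquad
\Sigma_c=\sqrt{\Sigma^2+(L_b^z)^2},\qquad
G_c=\sqrt{(1+L_b^x+L_f^y)^2+(L_\sigma^x)^2+(L_f^z)^2},\\
\mathcal P_{0,c}=G_c^2,\qquad
\mathcal K_c=(1+L_b^x+L_f^y)B_c+(L_\sigma^x+L_f^z)\Sigma_c .
\end{gather*}
None of these replacements decreases $\mathcal P,\mathcal Q,\mathcal R$ or $\mathcal S$. Now $\Lambda$ is the spectral radius of the nonnegative matrix $\left(\begin{smallmatrix}\mathcal P&\mathcal Q\\ \mathcal R&\mathcal S\end{smallmatrix}\right)$, which is monotone in the entries. So $\Lambda\le\Lambda_c$, and the hypotheses of \cite{CZ} imply ours.
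\end{remark}

For every $u\in\Uad$, the map $\Phi(t,\cdot,u_t)$ satisfies \eqref{eq:C} with the same $w$ and $\kappa$. Also $|\Phi(t,0,u_t)|\le|\Phi(t,0,u^0)|+C|u_t-u^0|$. Thus Theorem~\ref{thm:main} gives a unique state $\Theta^u\in L^{2,\lambda}$, the integral $J(u)$ converges absolutely, and Corollary~\ref{cor:stab} gives
\begin{equation}\label{eq:lipstate}
\|\Theta^u-\Theta^{u'}\|_\lambda\le C\|u-u'\|_\lambda,\qquad u,u'\in\Uad .
\end{equation}

\subsection{Adjoint equation and increment formula}

Fix $\bar u\in\Uad$, not necessarily optimal. Put $\bar\Theta=\Theta^{\bar u}$ and $\bar s=(\bar\Theta,\bar u)$. The Hamiltonian is
\[
H(t,s,p,q,k):=l(t,s)-\ip{b(t,s)}{p}-\ip{\sigma(t,s)}{q}+\ip{f(t,s)}{k},
\]
with $p\in\R^m$, $q\in\R^{m\times d}$ and $k\in\R^n$. Its derivatives are always taken at $s=\bar s_t$. The adjoint equation is
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
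&k_{t+1}=k_t+H_y(t)+H_z(t)\Delta W_t,\qquad k_0=0,\\
&p_t+q_t\Delta W_t+\Delta R_t=e^{-\lambda}\bigl(p_{t+1}-H_x(t+1)\bigr),
\end{aligned}
\right.
\end{equation}
where $H_x(t),H_y(t),H_z(t)$ are evaluated at $(\bar s_t,p_t,q_t,k_t)$. It is convenient to put $\pi=(p,q)$ and
\[
\wH:=l-\ip{A}{\pi}+\ip{F}{k}=H-\ip xp+\ip yk .
\]
Then $\wH_v=(k+H_y,H_z)$ and $-\wH_x=p-H_x$. So \eqref{eq:adjoint} has the form \eqref{eq:fbsde}, with state $(k,\pi)$ and one-step map $(\wH_v,-\wH_x)$.

\begin{proposition}[Solvability of the adjoint equation]\label{prop:adjoint}
Under Assumptions~\ref{ass:c1}--\ref{ass:c4}, equation \eqref{eq:adjoint} has exactly one solution $(k,p,q,R)$. Moreover, $k,\pi,\wH_x,\wH_v\in L^{2,\lambda}$, $\|\Delta R\|_\lambda<\infty$, and
\begin{equation}\label{eq:adjfix}
k=T\wH_v,\qquad\pi=-T^*\wH_x .
\end{equation}
\end{proposition}

\begin{proof}
Let $D=\Phi_\theta(t,\bar s_t)$. By \eqref{eq:C}, $D$ has squared operator norm at most $\kappa e^\lambda$ for $|\cdot|_w$. Its transpose $D^*$ obeys the same bound for the dual norm, which is $|\cdot|_{1/w}$. Since $(\wH_x,\wH_v)=l_\theta+D^*(-\pi,k)$, increments in $(k,\pi)$ satisfy
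\[
w^{-1}|\delta\wH_x|^2+|\delta\wH_v|^2\le\kappa e^\lambda\bigl(w^{-1}|\delta\pi|^2+|\delta k|^2\bigr).
\]
Multiplied by $w$, this is \eqref{eq:C} for the map $(k,\pi)\mapsto(\wH_v,-\wH_x)$. The value of this map at the origin is $(l_v,-l_x)$, which lies in $L^{2,\lambda}$ by Assumption~\ref{ass:c4}. Theorem~\ref{thm:main} applies, and \eqref{eq:adjfix} is its fixed point equation.
\end{proof}

Write $H_t(s)=H(t,s,p_t,q_t,k_t)$. For $h$ such that the control component of $\bar s_t+h$ lies in $U$, define the Taylor remainder
\[
\mathcal E_t(h):=H_t(\bar s_t+h)-H_t(\bar s_t)-\ip{\nabla H_t(\bar s_t)}{h}.
\]
The Lipschitz bounds on $b,\sigma,f$ and the mean value theorem for $l$ give
\[
|H_t(\bar s_t+h)-H_t(\bar s_t)|\le(g_t+C|h|)|h|,\qquad
g:=\varrho+C(1+|\bar s|+|\pi|+|k|)\in L^{2,\lambda}.
\]
Replacing $h$ by $\tau h$, dividing by $\tau$ and letting $\tau\downarrow0$ bounds the derivative. Hence
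\begin{equation}\label{eq:bound}
|\ip{\nabla H_t(\bar s_t)}{h}|\le g_t|h|,\qquad
|\mathcal E_t(h)|\le(2g_t+C|h|)|h| .
\end{equation}
In particular, both integrals in the next lemma converge absolutely.

\begin{lemma}[Increment formula]\label{lem:increment}
Under Assumptions~\ref{ass:c1}--\ref{ass:c4}, every $u\in\Uad$ satisfies
\begin{equation}\label{eq:increment}
J(u)-J(\bar u)=\int\ip{H_u}{u-\bar u}\,d\nu+\int\mathcal E(\Theta^u-\bar\Theta,\,u-\bar u)\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta$ denote the value along $(\Theta^u,u)$ minus the value along $(\bar\Theta,\bar u)$, with $(k,\pi)$ held fixed. The state equations give $\delta X=T\delta A$ and $\delta V=T^*\delta F$. By Lemma~\ref{lem:shift}(i) and \eqref{eq:adjfix},
\[
\ip{\wH_\theta}{\delta\Theta}_\lambda
=\ip{T^*\wH_x}{\delta A}_\lambda+\ip{T\wH_v}{\delta F}_\lambda
=-\ip{\pi}{\delta A}_\lambda+\ip{k}{\delta F}_\lambda .
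\]
Since $\delta l=\delta\wH+\ip{\pi}{\delta A}-\ip{k}{\delta F}$, it follows that
\[
J(u)-J(\bar u)=\int\bigl(\delta\wH-\ip{\wH_\theta}{\delta\Theta}\bigr)\,d\nu .
\]
The difference $\wH-H$ is linear in $\theta$ and independent of $u$, so the tildes may be dropped. This is \eqref{eq:increment}.
\end{proof}

\subsection{Stochastic maximum principle and verification theorem}

\begin{theorem}[Stochastic maximum principle]\label{thm:smp}
Let Assumptions~\ref{ass:c1}--\ref{ass:c4} hold, let $\bar u$ be optimal, and let $(k,p,q,R)$ solve \eqref{eq:adjoint}. Then
\begin{equation}\label{eq:smp}
\sum_{t=0}^\infty e^{-\lambda t}\,\E\ip{H_u(t)}{u_t-\bar u_t}\ge0\qquad\text{for all }u\in\Uad .
\end{equation}
Moreover, for every $t\ge0$, almost surely,
\begin{equation}\label{eq:pointwise}
\ip{H_u(t)}{a-\bar u_t}\ge0\qquad\text{for all }a\in U;
\end{equation}
that is, $-H_u(t)$ belongs to the normal cone of $U$ at $\bar u_t$.
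\end{theorem}

\begin{proof}
For $j\ge1$ put $u^j=\bar u+2^{-j}(u-\bar u)\in\Uad$ and $h^j=(\Theta^{u^j}-\bar\Theta,u^j-\bar u)$. By \eqref{eq:lipstate}, $\|h^j\|_\lambda\le C2^{-j}$. Hence $h^*:=\sum_j|h^j|$ lies in $L^{2,\lambda}$, and $h^j\to0$ $\nu$-almost everywhere. Let $\psi^j=|\mathcal E(h^j)|/|h^j|$, with $\psi^j=0$ where $h^j=0$. Differentiability of $H$ gives $\psi^j\to0$ $\nu$-almost everywhere, and \eqref{eq:bound} gives $\psi^j\le2g+Ch^*$. By dominated convergence, $\|\psi^j\|_\lambda\to0$. Optimality, \eqref{eq:increment} and the Cauchy--Schwarz inequality yield
\[
0\le2^j\bigl(J(u^j)-J(\bar u)\bigr)\le\int\ip{H_u}{u-\bar u}\,d\nu+C\|\psi^j\|_\lambda .
\]
Letting $j\to\infty$ proves \eqref{eq:smp}.

For \eqref{eq:pointwise} we use the usual localization, as in \cite{CZ}. Fix $t$ and $a\in U$. Let $u$ equal $a$ at time $t$ on the event $\{\ip{H_u(t)}{a-\bar u_t}<0\}\in\F_t$, and equal $\bar u$ elsewhere. Then $u\in\Uad$, and \eqref{eq:smp} shows that this event is null. Let $a$ run through a countable dense subset of $U$ and use continuity in $a$.
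\end{proof}

\begin{theorem}[Verification theorem]\label{thm:verification}
Let Assumptions~\ref{ass:c1}--\ref{ass:c4} hold, let $\bar u\in\Uad$, and let $(k,p,q,R)$ solve \eqref{eq:adjoint}. Suppose that $(x,y,z,u)\mapsto H(t,x,y,z,u,p_t,q_t,k_t)$ is almost surely convex for every $t$, and that \eqref{eq:smp} holds. Then $\bar u$ is optimal.
\end{theorem}

\begin{proof}
Convexity gives $\mathcal E\ge0$, so both terms on the right of \eqref{eq:increment} are nonnegative.
\end{proof}

\section{A Financial Example: Comparison of the Discount Thresholds}\label{sec:example}

We revisit the portfolio model of \cite[Section 5]{CZ}, where $X$ is wealth, $Y$ is a recursive risk evaluation and $u$ is the risky position. All variables are scalar, $U$ is a compact interval, and
\begin{gather*}
b=r_fx+\vartheta u-\alpha_1y,\qquad
\sigma=\varsigma u+\alpha_2z,\qquad
f=\beta_0x+\beta_1y+\beta_2z+\chi u,\\
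l=\tfrac12\bigl(q_x(x-\bar x)^2+q_yy^2+q_zz^2+r_uu^2\bigr),\qquad q_x,q_y,q_z\ge0,\quad r_u>0 .
\end{gather*}
Assumptions~\ref{ass:c1}, \ref{ass:c3} and \ref{ass:c4} hold, $H$ is convex, and $H_u=r_uu-\vartheta p-\varsigma q+\chi k$. Suppose that $e^\lambda>\Lambda$. Since \eqref{eq:pointwise} implies \eqref{eq:smp}, Theorems~\ref{thm:smp} and \ref{thm:verification} show that $\bar u\in\Uad$ is optimal if and only if its adjoint process satisfies
\[
\bar u_t=\Pi_U\Bigl(\frac{\vartheta p_t+\varsigma q_t-\chi k_t}{r_u}\Bigr)\qquad\text{almost surely, for all }t\ge0,
\]
where $\Pi_U$ is the projection onto $U$. This is the projection condition obtained in \cite{CZ} for $e^\lambda>\Lambda_c$.

The two ranges of $\lambda$ can differ. Take $r_f=\beta_1=0.05$, $\alpha_1=\beta_0=0.01$ and $\alpha_2=\beta_2=0$. Then $\mathcal P=\mathcal S=1.113$ and $\mathcal Q=\mathcal R=0.0106$, while the corresponding entries in Remark~\ref{rem:compare} are $1.221$ and $0.0111$. Hence
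\[
\Lambda=1.06^2<1.11^2=\Lambda_c .
\]

\end{document}
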